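\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{\bf Active Learning with Multi-Point Questions: Faster and Optimal Uncertainty Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An annotator can often confirm the labels of a group of points for much less than the cost of labeling them separately. Huang, Yang and Fu built an active learning framework on this observation, but their uncertainty bound covers single-point questions only. It has order $B^{-\alpha/d}$, where $B$ is the budget, $d$ the dimension and $\alpha$ the smoothness of the uncertainty. We show that multi-point questions improve the exponent. If a question about $\ell$ points has cost of order $\ell^{\gamma}$ with $0\le\gamma\le1$, the mean uncertainty can be reduced to order $B^{-\alpha/\{d-\alpha\tau(1-\gamma)\}}$, where $\tau<d/\alpha$ is the exponent in their calibration assumption. Their near-monotonicity assumption is not needed. More generally, we determine the optimal rates of the mean and the maximal uncertainty, up to constant factors, for every nondecreasing cost whose price per point is nonincreasing. The algorithms have no tuning parameters, and the lower bounds allow arbitrary yes/no questions.
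\end{abstract}

%-----------------------------------------------------------------
\section{Introduction}
\label{sec:intro}

Expert time is often the scarcest resource in building a classifier. Active learning saves it by choosing which points to show to the expert, and further savings come from choosing what to ask. \cite{huang2025} proposed active learning with multiple questions (ALMQ). Besides requesting the label of a point (``Class''), the learner may ask whether every point of a group has a given label (``All''), or whether at least one does (``Any''). Their motivation is that people inspect images in parallel, so the cost of such a question can grow very slowly with the size of the group.

The main guarantee for ALMQ is Theorem 3 of \cite{huang2025}. It concerns ``Class'', at cost $1$, and the single-point version of ``All'', called ``Is'', at cost $c_1\le1$. Starting from $n$ random labels and a large enough pool, the expected final uncertainty is, with high probability, at most
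\begin{equation}
\label{eq:old}
\bigl(K_3'\lfloor\max(\tilde B,B)\rfloor+K_4'\,n/\log n\bigr)^{-\alpha/d},
\end{equation}
for an explicit $\tilde B\le B/c_1$. For fixed $c_1$, this is the rate they obtain with ``Class'' alone. They point out that questions about several points are hard to analyze and give no rate for them. To our knowledge, it has remained open whether these questions yield a faster uncertainty rate.

Richer questions have also been studied from other angles. These include yes/no questions about one label \citep{hu2019,hutton2026}, class-conditional and region queries for classes of finite dimension \citep{balcan2012,kontonis2024}, and ranking and selection queries for linear classifiers \citep{martin2026}. The region query of \cite{kontonis2024} is an ``All'' question whose cost does not depend on its size. \cite{marchesoni2023} use a predictor to propose several labels that are confirmed by one yes/no answer, and our algorithms rest on the same idea. Locating the wrong proposals is a group testing problem \citep{dorfman1943}. From that literature we borrow binary splitting \citep{hwang1972}, doubling \citep{barnoy1994}, and the zig-zag adjustment of the group size \citep{cheng2014}. Group tests of limited size are treated by \cite{gandikota2019}, and concave batch costs in sequential testing by \cite{harris2025}. Controlling a smooth quantity by covering the space with labeled points is the core-set argument of \cite{sener2018}.

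Three difficulties arise in deriving a rate. First, a large group is likely to contain a wrong prediction, and the answer ``No'' does not say which one. Second, the confirmed points avoid the regions where the model is wrong, so they form a biased sample. Third, the usual counting bound of group testing \citep[see][]{baldassini2013} limits the number of questions, whereas we must limit their total cost when all sizes are available at different prices.

Our contributions are as follows. (1) We improve (\ref{eq:old}) to $\{n+M_1(B)\}^{-\alpha/d}$, for an explicit effective sample size $M_1(B)$. It is polynomially larger than $B$ for constant, logarithmic and sublinear power costs. The gain comes from feedback: more labels make the model more accurate, and a more accurate model lets larger groups be confirmed at once. (2) Under a weaker calibration condition, we bound the uncertainty at all points simultaneously, together with the classification error. (3) We prove matching lower bounds for every admissible cost function. They show that the exponent in (\ref{eq:old}) cannot be improved with a fixed finite list of questions, so the groups must be allowed to grow.

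Section~\ref{sec:background} sets up the problem and Section~\ref{sec:method} describes two algorithms. Section~\ref{sec:theory} states and discusses the bounds, and Section~\ref{sec:conclusion} comments on their scope. Complete proofs are in the supplementary material at the end.

%-----------------------------------------------------------------
\section{Background and Notation}
\label{sec:background}

Let $\mathcal X=[0,1]^d$, and let $\dist$ be the distance of the maximum norm. The pool consists of $N$ independent copies $(x_i,y_i)$ of a pair $(X,Y)\in\mathcal X\times\{1,\dots,C\}$, where $C\ge2$. We write $\pi$ for both the law and the density of $X$. The learner sees all the $x_i$ and the first $n$ labels, where $3\le n\le N$.

A fixed fitting rule maps a labeled set $\D$, with points $\D^x$, to class probabilities $p(\cdot;\D)$. The predicted class is $c(x)=\operatorname{argmax}_l p_l(x;\D)$, with ties going to the smallest index. As in Theorem 3 of \cite{huang2025}, the uncertainty at $x$ is the total variation gain of ``Class'',
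$$AL(x;\D)=1-\sum_{l=1}^C p_l(x;\D)^2 .$$
The mean uncertainty, the maximal uncertainty and the error of the fitted model are
$$U_1(\D)=\int AL(x;\D)\,\pi(dx),\qquad U_\infty(\D)=\sup_{x\in\mathcal X}AL(x;\D),\qquad \err(\D)=\Pr\{Y\ne c(X)\},$$
where $(X,Y)$ is a fresh pair. The quantity bounded in (\ref{eq:old}) is $U_1$.

A ``Class'' question costs $1$, and a yes/no question about the labels of $\ell$ points costs $\kappa(\ell)$. We assume that $\kappa:[1,\infty)\to(0,\infty)$ is nondecreasing, that the price per point $\varphi(t)=\kappa(t)/t$ is nonincreasing, and that $\kappa(1)=c_1\le1$. In particular, $\kappa$ is continuous. The setting of (\ref{eq:old}) is covered by $\kappa(\ell)=c_1\ell$, because ``All'' can be answered through $\ell$ ``Is'' questions. Put $\varphi=c_1$ on $[0,1]$ and
$$\Phi(m)=\int_0^m\varphi(t)\,dt .$$
Then $\Phi$ is increasing, $\Phi(m)/m$ is nonincreasing, and for $\ell,m\ge1$,
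\begin{equation}
\label{eq:concave}
\kappa(\ell)\le\kappa(m)(1+\ell/m),\qquad \Phi(\ell)\le\Phi(m)(1+\ell/m),\qquad \Phi(m)\ge c_1(1+\log m).
\end{equation}

A \emph{procedure} chooses questions about pool points adaptively, possibly at random, at a total cost of at most $B\ge2$. All answers are truthful. The procedure may add a point to $\D$ once the answers establish its label, and it may refit at any time. It returns the model fitted to the final labeled set $\D_{last}$.

%-----------------------------------------------------------------
\section{Methodology}
\label{sec:method}

Both algorithms work in stages and keep the model fixed within a stage. Call a pool point \emph{right} if $y_i=c(x_i)$ and \emph{wrong} otherwise. To \emph{check} a group of $\ell$ points, split it by predicted class and ask one ``All'' question for each nonempty part. The check \emph{passes} if every answer is ``Yes'', that is, if all $\ell$ points are right. It costs at most $C\kappa(\ell)$. Each algorithm stops and refits as soon as its next question is unaffordable.

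\subsection{Reducing the mean uncertainty}

For the mean uncertainty it is enough to label a constant fraction of a random sample. Algorithm~\ref{alg:mean} therefore discards a failed group without looking for its wrong points. To compensate for the resulting bias, it buys one random label for each check.

\begin{algorithm}[ht]
\caption{Group confirmation for the mean uncertainty}
\label{alg:mean}
Fit the model to the initial labels\;
\For{$k=0,1,2,\dots$, as long as $2^{k+1}$ unused pool points remain}{
Take the next $2^k$ unused points, in index order, as the list, and the following $2^k$ as the reserve. Set $\ell=1$\;
\While{the list is not empty}{
Remove the first $\ell$ points of the list (all of them if fewer remain) and check them\;
If the check passes, add them to $\D$ and set $\ell\leftarrow2\ell$. Otherwise discard them and set $\ell\leftarrow\max(1,\ell/2)$\;
}
Let $T$ be the number of checks in this stage. Ask ``Class'' for the first $T$ reserve points, add them to $\D$, and refit\;
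}
\end{algorithm}

\subsection{Reducing the maximal uncertainty}

For the maximal uncertainty no region may be skipped, so the wrong points have to be found. Partition $\mathcal X$ into the $2^{kd}$ dyadic cubes of side $2^{-k}$, called the cells of level $k$. Algorithm~\ref{alg:max} obtains a label in every cell, one level at a time. Like the exploration step of ALMQ, it ignores points that already have a labeled point nearby.

\begin{algorithm}[ht]
\caption{Group confirmation for the maximal uncertainty}
\label{alg:max}
Fit the model to the initial labels\;
\For{$k=1,2,\dots$, until the whole pool is labeled}{
From each level-$k$ cell that has pool points but no labeled point, put the pool point of smallest index on the list\;
\While{the list is not empty}{
Check successive groups of $1,2,4,\dots$ points from the front of the list, moving each passed group to $\D$, until a check fails or the list ends\;
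If a group failed, check its first half (rounded up). On a pass, move that half to $\D$ and continue with the other half. On a failure, continue with that half and leave the other on the list. Repeat until one point is left, ask ``Class'' for it, and move it to $\D$\;
}
Refit\;
}
\end{algorithm}

%-----------------------------------------------------------------
\section{Theory}
\label{sec:theory}

We establish (1) a faster rate for the mean uncertainty, (2) a corresponding rate for the maximal uncertainty and the error, and (3) the optimality of these rates. The assumptions are numbered as in \cite{huang2025}, whose exponent $t'$ is our $\tau$.
\begin{enumerate}
\item[A1] $0\le AL\le1$. This is automatic for the present $AL$.
\item[A2] $0<\underline\pi\le\pi(x)\le\bar\pi<\infty$ on $\mathcal X$.
\item[A3] $AL(x;\D)=0$ for $x\in\D^x$.
\item[A4] $|AL(x;\D)-AL(x';\D)|\le K\dist^\alpha(x,x')$ for all $x,x'$, where $0<\alpha\le1$.
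\item[A5] The set on which $AL$ increases after a query has $\pi$-measure at most a constant times $U_1^t$, where $t>1+\alpha/d$.
\item[A6] $\Pr\{Y=c(x)\mid X=x\}\ge p_{c(x)}(x;\D)-K'U_1(\D)^\tau$ for almost every $x$, where $\tau>0$.
\end{enumerate}
Assumptions A1 to A6 are those behind (\ref{eq:old}). Our upper bounds do not use A5. Assumption A6 is demanding: once $U_1$ is small, it forces $c$ to be the Bayes classifier (see Section~\ref{sec:proofmean}). We therefore also consider averaged versions. For $r\in\{1,\infty\}$ and a noise allowance $\nu\in[0,1]$, they read
\begin{enumerate}
\item[A6$_r$] $\err(\D)\le K'U_r(\D)^\tau+\nu$.
\end{enumerate}
Clearly A6$_1$ implies A6$_\infty$. Since $1-p_{c(x)}(x)\le AL(x)$, A6 implies A6$_1$ with $\nu=0$, constant $K'+1$ and exponent $\min(\tau,1)$.

The averaged versions permit misclassification near a class boundary. For example, suppose that $Y$ is a function of $X$, and that the points within distance $h$ of another class have mass $O(h)$. Consider the nearest neighbor classifier with $AL(x)=\dist(x,\D^x)/4$. Its error is $O(U_\infty)$, and it is also $O(h+U_1/h)$ for every $h>0$. So for every training set, A6$_\infty$ holds with $\tau=1$ and A6$_1$ holds with $\tau=1/2$, both with $\nu=0$.

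Let $\cC_0$, $\cC_1$ and $\cC_\infty$ be the events that every model fitted during the run satisfies A6, A6$_1$ and A6$_\infty$, respectively. When a condition is assumed outright, as A6 is for (\ref{eq:old}), its event has probability one.

Write $a=\alpha/d$ and $\beta=\alpha\tau/d$. We assume $\beta<1$, which can always be arranged by decreasing $\tau$. With $M$ well-spread labels, the error is at most of order $1/g(M)$, where
$$g(M)=\min\{M^\beta,1/\nu\}\qquad(1/0=\infty).$$
Thus $g(M)$ is the natural group size. For $M\ge1$, define
$$W_1(M)=\frac{M}{g(M)}\bigl\{1+\kappa(g(M))\bigr\},\qquad W_\infty(M)=\frac{M}{g(M)}\bigl\{1+\Phi(g(M))\bigr\}.$$
Both functions are continuous, with $W_r(1)=1+c_1\le B$. Since $M/g(M)=\max(M^{1-\beta},\nu M)$,
\begin{equation}
\label{eq:growth}
W_r(\lambda M)\ge\lambda^{1-\beta}W_r(M)\qquad\text{for }\lambda\ge1 .
\end{equation}
The \emph{effective sample size} $M_r(B)$ is the unique solution of $W_r(M)=B$.

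\subsection{Mean uncertainty}

The first lemma says that Algorithm~\ref{alg:mean} finds a suitable group size without being told the error of the model.

\begin{Lem}
\label{lem:zigzag}
Suppose that the list in stage $k$ of Algorithm~\ref{alg:mean} has $R$ wrong points, and that $V$ of its points are added to $\D$ through $T$ checks. Then
$$T\le2R+k+2,\qquad 3V+T\ge2^k .$$
For every $m\ge1$, the stage costs at most $C\{1+\kappa(m)\}(T+2^k/m)$.
\end{Lem}

Combining the lemma with a bound on the bias of the confirmed points gives the main result.

\begin{Theo}
\label{thm:mean}
Under A1 to A4, for every $q\ge1$, Algorithm~\ref{alg:mean} satisfies
$$\Bigl(E\bigl[U_1(\D_{last})^q\,\one_{\cC_1}\bigr]\Bigr)^{1/q}\le K_1\bigl[\min\{N,\;n+M_1(B)\}\bigr]^{-\alpha/d}.$$
When $\nu=0$, the same bound holds with $\cC_0$ in place of $\cC_1$. The constant $K_1$ does not depend on $n,N,B,\nu$ or $\kappa$.
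\end{Theo}

In particular, suppose that A1 to A4 and A6 hold, that $\kappa(\ell)=c_1\ell^\gamma$ with $0\le\gamma\le1$, and that $N\ge n+M_1(B)$. Then $W_1(M)\le2M^{1-\beta(1-\gamma)}$, so
\begin{equation}
\label{eq:new}
E[U_1(\D_{last})]=O\Bigl(\bigl[n+B^{1/\{1-\beta(1-\gamma)\}}\bigr]^{-\alpha/d}\Bigr).
\end{equation}
For every $\gamma<1$, this is polynomially faster in $B$ than (\ref{eq:old}).

The theorem also sharpens (\ref{eq:old}) when only ``Class'' and ``Is'' are available. There $M_1(B)$ solves $M^{1-\beta}+c_1M=B$, so $M_1(B)\sim B/c_1$. Assumption A5 is dropped, and $n/\log n$ becomes $n$. This last change reflects the classical fact that mean nearest neighbor distances carry no logarithm \citep{biau2015}.

\subsection{Maximal uncertainty}

Locating a wrong point takes checks of all smaller sizes, which is why $\Phi$ replaces $\kappa$.

\begin{Lem}
\label{lem:bisect}
Suppose that the list in stage $k$ of Algorithm~\ref{alg:max} has $R$ wrong points. For every $m\ge1$, the stage costs at most $4C\{1+\Phi(m)\}(R+1+2^{kd}/m)$.
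\end{Lem}

\begin{Theo}
\label{thm:max}
Assume A1 to A4, and let $M=\min\{N/\log N,\;n/\log n+M_\infty(B)\}$. With probability at least $\Pr(\cC_\infty)-K_2M^{-2}$, Algorithm~\ref{alg:max} satisfies
$$U_\infty(\D_{last})\le K_2M^{-\alpha/d}\qquad\text{and}\qquad\err(\D_{last})\le K_2(M^{-\beta}+\nu).$$
The constant $K_2$ does not depend on $n,N,B,\nu$ or $\kappa$.
\end{Theo}

For power costs with $\gamma>0$, the functions $\Phi$ and $\kappa$ have the same order. The rate in $B$ of (\ref{eq:new}) then holds uniformly over $\mathcal X$. For the nearest neighbor example with $d=2$, logarithmic costs and a large pool, Theorem~\ref{thm:max} gives $(\log B)^2/B$, whereas the order of (\ref{eq:old}) is $B^{-1/2}$.

\subsection{Optimality of the rates}

The next two theorems apply to all procedures. These may use ``Any'' or any other yes/no question, and may select points by any criterion. The positive constants $K_3$ and $K_4$ depend only on $d,\alpha,\tau,K,K'$ and $c_1$.

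\begin{Theo}
\label{thm:lowmean}
Let $M=n+M_1(B)$. There are a distribution and a fitting rule satisfying A1 to A5 with the following property. For every procedure, with probability at least $1-\exp(-M^{1-\beta})$, the event $\cC_1$ holds and
$$U_1(\D_{last})\ge K_3\{\min(N,M)\}^{-\alpha/d}.$$
When $\nu=0$, the same is true with $\cC_0$ in place of $\cC_1$.
\end{Theo}

Hence both bounds of Theorem~\ref{thm:mean} are sharp jointly in $n$, $N$ and $B$. In this example, calibration holds throughout the run with the stated probability, and not necessarily with probability one. This is why Theorem~\ref{thm:mean} is formulated on the calibration event.

A fixed finite list of questions is no cheaper than some linear cost $\kappa$, for which $M_1(B)=O(B)$. With such a list, no selection rule improves on the order $(n+B)^{-\alpha/d}$ in this example.

\begin{Theo}
\label{thm:lowmax}
Let $n\le B$ and $M=M_\infty(B)$. Take any procedure, and any classifier $\hat c$ computed from what it observes. There are a distribution with noiseless labels and a fitting rule, satisfying A1 to A5 and A6$_\infty$ for all correctly labeled training sets, such that with probability at least $5/7$,
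$$U_\infty(\D_{last})\ge K_4M^{-\alpha/d}\qquad\text{and}\qquad\Pr\{Y\ne\hat c(X)\mid\hat c\}\ge K_4(M^{-\beta}+\nu).$$
\end{Theo}

So both bounds of Theorem~\ref{thm:max} are sharp when $n\le B$ and $N/\log N\ge M_\infty(B)$. Table~\ref{tab:rates} lists the rates for several costs.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Cost $\kappa(\ell)$ & Mean uncertainty & Maximal uncertainty\\
\hline
$c_1\ell$ & $B^{-\alpha/d}$ & $B^{-\alpha/d}$\\
$c_1\ell^\gamma$, $0<\gamma<1$ & $B^{-\alpha/\{d-\alpha\tau(1-\gamma)\}}$ & $B^{-\alpha/\{d-\alpha\tau(1-\gamma)\}}$\\
$c_1(1+\log\ell)$ & $(B/\log B)^{-\alpha/(d-\alpha\tau)}$ & $(B/\log^2B)^{-\alpha/(d-\alpha\tau)}$\\
$c_1$ & $B^{-\alpha/(d-\alpha\tau)}$ & $(B/\log B)^{-\alpha/(d-\alpha\tau)}$\\
\hline
\end{tabular}
\caption{Optimal rates for $\nu=0$, $n\le B$ and a large pool. The middle column is under A6 or A6$_1$, and the right column is under A6$_\infty$.}
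\label{tab:rates}
\end{table}

%-----------------------------------------------------------------
\section{Concluding Remarks}
\label{sec:conclusion}

Multi-point questions change the exponent of the uncertainty rate, and the change is described by the equation $W_r(M)=B$. The questions ``Class'' and ``All'' are enough to attain the optimal order. With a fixed noise allowance $\nu>0$, the useful group size stops growing at $1/\nu$, and from then on the gain is a constant factor.

The upper bounds concern Algorithms~\ref{alg:mean} and \ref{alg:max}, and we do not claim them for the gain-based sampler of ALMQ alone. The two approaches can be combined by running one of our algorithms on half of the budget and that sampler on the rest. Our uncertainty bounds keep their order, because they pass through distances to labeled points and further labels only shorten these distances.

The lower bounds describe the worst case under the assumptions, so particular models may do better. We report no experiments. The analysis also treats the annotator as infallible, which becomes less realistic as groups grow. The rate under an error probability that increases with the group size remains to be determined.

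%-----------------------------------------------------------------
\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The symbol $\lesssim$ hides a constant depending only on $d,\alpha,\tau,C,K,K',\underline\pi,\bar\pi$ and the order of the moment. By A3 and A4,
\begin{equation}
\label{eq:cover}
AL(x;\D)\le K\dist^\alpha(x,\D^x).
\end{equation}
The \emph{unlimited run} of an algorithm is its run on the same pool with no budget constraint. It agrees with the actual run until the latter stops. Statements about a whole stage refer to the unlimited run.

\section{Proofs of Lemmas \ref{lem:zigzag} and \ref{lem:bisect}}

\begin{proof}[Proof of Lemma \ref{lem:zigzag}]
The groups are disjoint, so at most $R$ checks fail. Every group except possibly the last has exactly $\ell$ points, so $\ell\le2^{k+1}$ before each check. A pass raises $\log_2\ell$ by one, and a failure lowers it by at most one. Among the first $T-1$ checks, passes therefore outnumber failures by at most $k+1$. This gives $T\le2R+k+2$.

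Since $\ell$ starts at $1$, each failure at a value $\ell\ge2$ can be matched with a distinct earlier pass at the value $\ell/2$. That pass added $\ell/2$ points to $\D$. These failures therefore discard at most $2V$ points in total. Failures at $\ell=1$ discard at most $T$ points. Hence $2^k\le3V+T$.

The group sizes $\ell_j$ sum to $2^k$, and the cost is at most $T+C\sum_j\kappa(\ell_j)$. The cost bound now follows from (\ref{eq:concave}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bisect}]
Call one iteration of the while loop a round. During the halving, the current group always contains a wrong point. So every round except possibly the last labels a wrong point, and there are at most $R+1$ rounds.

Suppose that a round reaches the nominal group size $2^j$ and labels $\ell$ points. Then $\ell\ge(2^j-1)+1=2^j$. Since $\varphi$ is nonincreasing, $\kappa(2^i)\le2\int_{2^{i-1}}^{2^i}\varphi$. The round therefore costs at most
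$$1+2C\sum_{i=0}^j\kappa(2^i)\le1+4C\Phi(\ell)\le1+4C\Phi(m)(1+\ell/m).$$
The values of $\ell$ sum to at most $2^{kd}$, and summing over the rounds proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:mean}}
\label{sec:proofmean}

For a nonempty finite set $L\subset\mathcal X$, let $I(L)=\int\dist^\alpha(x,L)\,\pi(dx)\le1$. Let $L_k$ be the set of points labeled in stage $k$. Put $I_k=I(L_k)$ and $I_{-1}=1$. We first show that a stage covers the space well, however poor its model is.

\begin{Lem}
\label{lem:cover}
For every $q\ge1$, we have $\|I_k\|_q\lesssim2^{-ka}$ and $\|I(\{x_1,\dots,x_n\})\|_q\lesssim n^{-a}$.
\end{Lem}

\begin{proof}
Condition on all pairs used before stage $k$. This fixes the classifier $c$ and its error $\delta$, and the list and the reserve are still independent samples. Write $J=2^k$ and $\mu(A)=\Pr\{X\in A,\,Y=c(X)\}$.

Let $\omega$ record which positions of the list are wrong. It determines $T$, $V$ and the accepted positions. Given $\omega$, the $V$ accepted points have law $\mu/(1-\delta)\ge\mu$, the $T$ reserve points have law $\pi$, and all are independent. So for measurable $A$,
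\begin{equation}
\label{eq:miss}
\Pr(L_k\cap A=\emptyset\mid\omega)\le\exp\{-V\mu(A)-T\pi(A)\}.
\end{equation}

Let $A(x,h)$ be the closed ball in $\mathcal X$ with center $x$ and radius $h\le1$. By A2, its mass is between $\underline\pi h^d$ and $\bar\pi(2h)^d$. Define $H_h=\{x:\mu(A(x,h))<\underline\pi h^d/2\}$. For $x\in H_h$ we have $(\pi-\mu)(A(x,h))>\underline\pi h^d/2$. The measure $\pi-\mu$ has total mass $\delta$, so Fubini's theorem gives
$$\int(\pi-\mu)(A(x,h))\,\pi(dx)\le\delta\bar\pi(2h)^d .$$
Hence $\pi(H_h)\lesssim\delta$. Now
$$I_k=\int_0^1\int\alpha h^{\alpha-1}\one\{L_k\cap A(x,h)=\emptyset\}\,\pi(dx)\,dh .$$
Apply Minkowski's integral inequality and (\ref{eq:miss}), using $\int_0^\infty\alpha h^{\alpha-1}e^{-zh^d}dh=\Gamma(1+a)z^{-a}$. We may keep the term with $T$ for all $x$, or keep it on $H_h$ and keep the term with $V$ elsewhere. The two choices give
\begin{equation}
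\label{eq:twobounds}
(E[I_k^q\mid\omega])^{1/q}\lesssim\min\{T^{-a},\;V^{-a}+\delta T^{-a}\}.
\end{equation}
The first choice, applied to $n$ points with law $\pi$, proves the second claim of the lemma.

If $V<J/6$, then $T>J/2$ by Lemma~\ref{lem:zigzag}, and (\ref{eq:twobounds}) is $\lesssim J^{-a}$. It remains to bound $\delta T^{-a}$ on $\{V\ge J/6\}$, and we may assume $\delta>0$. The possible pass/fail sequences of a stage form a prefix-free set, so at most $2^t$ of them have length at most $t$. Each sequence fixes the accepted positions, and it occurs only if all of these are right. With $t=\delta J/12$, we get
$$\Pr(T\le t,\;V\ge J/6)\le2^t(1-\delta)^{J/6}\le e^{-\delta J/12}.$$
Since $a\le1$, we have $e^{-z}\le z^{-a}$ for $z>0$. Therefore
$$\|\delta T^{-a}\one\{V\ge J/6\}\|_q\le\delta(\delta J/12)^{-a}+\delta e^{-\delta J/(12q)}\lesssim\delta^{1-a}J^{-a}\le J^{-a}.$$
None of the constants depends on $c$, which completes the proof.
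\end{proof}

By (\ref{eq:cover}) and Lemma~\ref{lem:cover}, $\|U_1(\D_{last})\|_q\lesssim n^{-a}$. This proves the theorem if $n>N/2$ or $N<8$. Otherwise, let $M_*=\min\{M_1(B),N/8\}$ and $k_*=\lfloor\log_2M_*\rfloor$. Stages $0,\dots,k_*$ use at most $4M_*\le N/2$ points, so the pool does not run out during them. Since $\max(n,M_*)\ge\min\{N,n+M_1(B)\}/8$, it suffices to prove a bound of order $M_*^{-a}$.

Let $\delta_k$ and $u_k$ be the error and the mean uncertainty of the model used in stage $k$. By (\ref{eq:cover}), $u_k\le KI_{k-1}$. Lemma~\ref{lem:cover} holds for all moments, so $\|u_k^\tau\|_q\lesssim2^{-k\beta}$. Let $\cG_k$ be the event that the models used in stages $0,\dots,k$ satisfy the condition under consideration, A6$_1$ or A6.

\medskip\noindent\emph{Step 1: the error.} We claim that for $k\le k_*$ and every $q\ge1$,
\begin{equation}
\label{eq:delta}
\|\delta_k\one_{\cG_k}\|_q\lesssim1/g(2^k).
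\end{equation}
Under A6$_1$ this follows from $\delta_k\le K'u_k^\tau+\nu$.

Now consider A6 with $\nu=0$. Let $\xi(x)=1-\max_l\Pr(Y=l\mid X=x)$. A model satisfying A6 has
\begin{equation}
\label{eq:xi}
\xi(x)\le\Pr\{Y\ne c(x)\mid X=x\}\le AL(x)+K'U_1^\tau\qquad\text{for almost every }x.
\end{equation}
Almost surely, every pool point is a Lebesgue point of $\xi$. Averaging (\ref{eq:xi}) over shrinking balls and using (\ref{eq:cover}) shows that $\xi\le K'U_1^\tau$ at every labeled point.

If $AL(x)=v$ at some $x$, then A2 and A4 give $U_1\ge\underline\pi(v/2)\min[1,\{v/(2K)\}^{d/\alpha}]$. So there is a constant $\bar u>0$ such that $U_1\le\bar u$ makes the right side of (\ref{eq:xi}) less than $1/2$ everywhere. In that case $c$ is the Bayes classifier almost everywhere, $\err=\int\xi\,d\pi$, and $\mu\ge\pi/2$.

The claim is trivial for $k=0$. For $k\ge1$, let $Z=\pi\{x:\xi(x)>\max_{L_{k-1}}\xi\}$. On $\cG_k$, the preceding observations give $\delta_k\le K'u_k^\tau+Z$ whenever $u_k\le\bar u$. Since always $\delta_k\le1$, on $\cG_k$ we have
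$$\delta_k\le K'u_k^\tau+Z\,\one\{u_{k-1}\le\bar u\}+(u_k/\bar u)^\tau+(u_{k-1}/\bar u)^\tau .$$
Only the term with $Z$ remains to be bounded. The event $\cG_{k-1}\cap\{u_{k-1}\le\bar u\}$ is determined before stage $k-1$, and on it $\mu\ge\pi/2$ in that stage. Given $z\in(0,1)$, choose $w$ with $\pi(\xi>w)\le z\le\pi(\xi\ge w)$. If $Z>z$, then $L_{k-1}$ misses $\{\xi\ge w\}$. Lemma~\ref{lem:zigzag} gives $V/2+T\ge2^{k-1}/6$, so by (\ref{eq:miss}) this has conditional probability at most $\exp(-z2^{k-1}/6)$. On $\cG_k$, the term with $Z$ thus has norm $\lesssim2^{-k}\le2^{-k\beta}$. This proves (\ref{eq:delta}).

\medskip\noindent\emph{Step 2: the cost.} Given the past, the number $R_k$ of wrong points on the list is binomial with mean $2^k\delta_k$. It exceeds $2\cdot2^k\delta_k+z$ with probability at most $e^{-z}$, so its conditional $L^q$ norm is $\lesssim1+2^k\delta_k$. Also $k+2\lesssim2^{k(1-\beta)}\le2^k/g(2^k)$. Let $\text{cost}_k$ be the cost of stage $k$. Lemma~\ref{lem:zigzag} with $m=g(2^k)$ and (\ref{eq:delta}) give $\|\text{cost}_k\one_{\cG_k}\|_q\lesssim W_1(2^k)$.

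Put $S_k=\sum_{j\le k}\text{cost}_j\one_{\cG_j}$. By (\ref{eq:growth}), for $k\le k_*$ and every $q'\ge1$,
$$\|S_k\|_{q'}\lesssim W_1(2^k)\le(2^k/M_*)^{1-\beta}B .$$
Markov's inequality with $q'=4q/(1-\beta)$ yields $\Pr(S_k>B)^{1/(2q)}\lesssim(2^k/M_*)^2$.

\medskip\noindent\emph{Step 3: the final model.} Let $\cC$ be $\cC_1$ or $\cC_0$, as appropriate. If the actual run completes stage $k_*$, then $U_1(\D_{last})\le KI_{k_*}$. If it stops during a stage $k\le k_*$, then $U_1(\D_{last})\le KI_{k-1}$. In the latter case $\cC$ implies $\cG_k$, and hence $S_k>B$. By the Cauchy--Schwarz inequality,
\begin{align*}
\|U_1(\D_{last})\one_{\cC}\|_q&\le K\|I_{k_*}\|_q+K\sum_{k=0}^{k_*}\|I_{k-1}\|_{2q}\Pr(S_k>B)^{1/(2q)}\\
&\lesssim M_*^{-a}+\sum_{k=0}^{k_*}2^{-ka}(2^k/M_*)^2\lesssim M_*^{-a}.
\end{align*}
This proves Theorem~\ref{thm:mean}.\qed

\section{Proof of Theorem \ref{thm:max}}

On $\cC_\infty$, the error bound follows from the uncertainty bound. The uncertainty bound is trivial for bounded $M$, so we assume that $M$ exceeds a large constant.

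By A2 and a union bound, $j\ge3$ independent points with law $\pi$ meet every cell of level $k$ with probability at least $1-j^{-2}$, provided that $2^{kd}\le\underline\pi j/(3\log j)$. If every cell of level $k$ has a labeled point, then $U_\infty\le K2^{-k\alpha}$ by (\ref{eq:cover}).

Let $M_*=\min\{M_\infty(B),N/\log N\}$. If $n/\log n\ge M_*$, then $M\le2n/\log n$, and these two facts applied to the initial sample prove the theorem. Otherwise $M\le2M_*$. Let $\eta\le\underline\pi/3$ be a small constant, and let $k_*$ be the largest integer with $J:=2^{k_*d}\le\eta M_*$. Let $\cE_k$ be the event that every cell of level $k$ contains a pool point. Then $\Pr(\cE_{k_*})\ge1-N^{-2}$, and $\cE_{k_*}\subset\cE_k$ for $k\le k_*$.

Let $\delta_k$ be the error of the model used in stage $k$, and let $\cG_k$ be the event that this model satisfies A6$_\infty$. Let $R_k$ be the number of wrong points on the list. Let $\cF_k$ be generated by the level-$k$ cells of all pool points and by the pairs labeled before stage $k$. These $\sigma$-fields increase with $k$.

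In the unlimited run every listed point gets labeled. The indices labeled up to and including stage $k$ therefore depend only on the level-$k$ cells of the pool points. Consequently, given $\cF_k$, the listed pairs are independent, and each has the law of $(X,Y)$ conditioned on its cell. These cells are distinct and have mass at least $\underline\pi2^{-kd}$. So $R_k$ is conditionally a sum of independent indicators with total mean at most $2^{kd}\delta_k/\underline\pi$.

The event $\cE_k\cap\cG_k$ belongs to $\cF_k$. On it, every cell of level $k-1$ has a labeled point before stage $k$, so $\delta_k\le K'(K2^{-(k-1)\alpha})^\tau+\nu$. The conditional mean of $R_k$ is then at most a deterministic number $b_k\lesssim2^{kd}/g(2^{kd})$. Put $R_k'=R_k\one_{\cE_k\cap\cG_k}$. This variable is $\cF_{k+1}$-measurable, and $E[e^{R_k'}\mid\cF_k]\le e^{2b_k}$. By iterated conditioning and Markov's inequality, with probability at least $1-\exp(-J^{1-\beta})$,
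\begin{equation}
\label{eq:wrong}
\sum_{k=1}^{k_*}R_k'\le2\sum_{k=1}^{k_*}b_k+J^{1-\beta}\lesssim J/g(J).
\end{equation}
The last step uses the geometric growth of $2^{kd}/g(2^{kd})$.

Suppose that $\cC_\infty$, $\cE_{k_*}$ and (\ref{eq:wrong}) hold, and that the actual run stops for lack of budget during a stage $k\le k_*$. Then $R_j=R_j'$ for $j\le k$. By Lemma~\ref{lem:bisect} with $m=g(J)$ and by (\ref{eq:growth}), the complete stages $1,\dots,k$ cost at most
$$4C\{1+\Phi(m)\}\Bigl(\sum_{j=1}^{k_*}R_j'+k_*+2J/m\Bigr)\lesssim W_\infty(J)\le\eta^{1-\beta}B .$$
The hidden constant does not depend on $\eta$. For small $\eta$ the cost is below $B$, which is a contradiction. So every cell of level $k_*$ receives a label, and $U_\infty(\D_{last})\le KJ^{-a}\lesssim M^{-a}$. The exceptional probability is $N^{-2}+\exp(-J^{1-\beta})\lesssim M^{-2}$.\qed

\section{Proof of Theorem \ref{thm:lowmean}}
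\label{sec:script}

Both lower bounds use the following refinement of the counting argument. Condition on the pool points and on the internal randomness of the procedure. Given a threshold $t\ge1$, call a question \emph{large} if it is a yes/no question about more than $t$ points, and \emph{small} otherwise. A large question costs at least $\kappa(t)$. A small question, including ``Class'', costs at least $\varphi(t)$ per point.

For $s\in\{0,1\}^b$, define the \emph{$s$-run} as follows. The $j$th large question receives the answer $s_j$, whether or not it is true. For a small question, we inspect the labels of all its points and answer truthfully. Initial labels also count as inspected. The run is halted if it asks for a $(b+1)$th large question, tries to exceed its budget, or is undefined on the answers received. An $s$-run depends only on the labels it inspects. A true run with at most $b$ large questions coincides with one of the $2^b$ $s$-runs.

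\medskip\noindent\emph{The example.} Let $K_0=\min(K,1/4)$ and $\eta=\min\{1/2,K'(K_0/8)^\tau\}$. Choose a constant $\Lambda\ge4$ so large that $\theta:=2\Lambda^{\beta-1}/c_1\le\eta/4$. This also gives $\eta\Lambda^{1-\beta}\ge4$. Put
$$J=\Lambda M,\qquad m=g(J),\qquad\delta=\eta/m .$$
Let $X$ be uniform. Independently of $X$, let $Y=2$ with probability $\delta$ and $Y=1$ otherwise. The fitting rule puts all its mass on classes $1$ and $2$, with $p_1>p_2$ and
\begin{equation}
\label{eq:model}
AL(x;\D)=2p_1p_2=K_0\dist^\alpha(x,\D^x).
\end{equation}
Assumptions A1 to A4 hold. So does A5, because the uncertainty never increases.

The balls of radius $(2|\D|)^{-1/d}/2$ around the labeled points cover at most half of $\mathcal X$. Hence $U_1(\D)\ge K_0|\D|^{-a}/8$. If $|\D|\le J$, it follows that
$$\err(\D)=\delta=\eta\max(J^{-\beta},\nu)\le K'U_1(\D)^\tau+\nu .$$
This is A6$_1$. When $\nu=0$ it also gives A6, because $\Pr\{Y=c(x)\mid X=x\}=1-\delta$. Since $|\D_{last}|\le N$ always holds, all the conclusions of the theorem are true on the event $\{|\D_{last}|\le J\}$.

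\medskip\noindent\emph{The number of labels.} By (\ref{eq:growth}) and $1+\kappa(m)\le2\kappa(m)/c_1$,
$$B\le\Lambda^{\beta-1}W_1(J)\le\theta J\varphi(m).$$
Take the threshold $t=m$. There are at most $b=\lfloor\theta J/m\rfloor$ large questions, and at most $n+\theta J\le J/2$ labels are inspected. If $|\D_{last}|>J$, some $s$-run therefore states correctly more than $J/2$ labels that it has not inspected, and states no label incorrectly.

Fix $s$ and condition on everything the $s$-run inspects. Its stated labels are then fixed. The uninspected labels are still independent, and each takes any specified value with probability at most $1-\delta$. A union bound over $s$ gives
$$\Pr(|\D_{last}|>J)\le2^{\theta J/m}e^{-\delta J/2}\le\exp\{-\eta J/(4m)\}\le\exp(-M^{1-\beta}),$$
where the last step uses $J/m\ge(\Lambda M)^{1-\beta}$.\qed

\section{Proof of Theorem \ref{thm:lowmax}}

To obtain $\Phi$ in place of $\kappa$, we apply the argument of Section~\ref{sec:script} at many thresholds at once.

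\begin{Lem}
\label{lem:search}
Partition $\mathcal X$ into $J$ cells, and mark each independently with probability $1/m$, where $m\ge2$ and $R:=J/m\ge12$. Points have label $2$ in marked cells and label $1$ elsewhere. Consider a procedure that starts with no labels, may ask about arbitrary points of $\mathcal X$, and spends at most $R\Phi(m)/32$. Say that it succeeds if its ``Class'' questions receive the answer $2$ in at least $R/2$ distinct cells. Then it succeeds with probability at most $1/7$.
\end{Lem}

\begin{proof}
Let $w_i=2^{i-2}\Phi(m)/m$, and let $i_*$ be the largest $i$ with $w_i\le c_1$. Since $\Phi(m)/m\le c_1$, we have $i_*\ge2$. For $1\le i\le i_*$, let $t_i$ be the largest $t\in[1,m]$ with $\varphi(t)\ge w_i$. Writing $|\cdot|$ for length and using $w_{i+1}-w_i=w_i$,
$$\Phi(m)=\int_0^{c_1}\bigl|\{t\in[0,m]:\varphi(t)\ge w\}\bigr|\,dw\le mw_1+\sum_{i=1}^{i_*}w_it_i\le\frac{\Phi(m)}2+\sum_{i=1}^{i_*}\kappa(t_i).$$
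Thus $\sum_i\kappa(t_i)\ge\Phi(m)/2$.

Let $\rho=\lfloor R/4\rfloor\ge R/8$, and let $T_i$ be the number of questions that are large for the threshold $t_i$. Suppose that $T_i>i\rho$ for every $i$. Then we can choose, for $i=1,\dots,i_*$ in turn, $\rho$ questions not chosen before that are large for $t_i$. Together they cost at least $\rho\sum_i\kappa(t_i)\ge R\Phi(m)/16$, which exceeds the budget. So every run has $T_i\le i\rho$ for some $i$.

Fix $i$ and $s\in\{0,1\}^{i\rho}$, and consider the $s$-run for the threshold $t_i$. Small questions cost at least $w_i$ per point, so it inspects at most $R\Phi(m)/(32w_i)=2^{-i}J/8$ cells. Each newly inspected cell is marked with probability $1/m$, independently of the past. The number of marked cells inspected is therefore dominated by a binomial variable with mean at most $2^{-i}R/8$. By the Chernoff bound, it reaches $R/2$ with probability at most $(e2^{-i}/4)^{R/2}\le2^{-iR/2}$. Since ``Class'' questions are small, a union bound over $s$ gives
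$$\Pr(\text{success},\;T_i\le i\rho)\le2^{i\rho}2^{-iR/2}\le2^{-iR/4}\le8^{-i}.$$
Summing over $i\ge1$ proves the lemma.
\end{proof}

\noindent\emph{The example.} Let $K_0=\min(K,1/4)$. Choose a constant $\eta>0$ such that
$$5\eta/4\le\min\{1,K'(K_0/2)^\tau\}\qquad\text{and}\qquad c_1\log(1/\eta)\ge128 .$$
Then choose $\Lambda$ with $\eta\Lambda^{1-\beta}\ge256$. Let $J$ be the smallest $d$th power of an integer with $J\ge\Lambda M$, so that $J\le2^d\Lambda M$. Put $m=g(J)/\eta$ and $R=J/m$. Then $R\ge256$, and $\Phi(m)\ge128$ by (\ref{eq:concave}). By (\ref{eq:growth}),
$$B\le\Lambda^{\beta-1}W_\infty(J)\le2\Lambda^{\beta-1}R\Phi(m)/\eta\le R\Phi(m)/128 .$$
Since $n\le B$, we obtain
\begin{equation}
\label{eq:budget}
B+n+2R\le R\Phi(m)/32 .
\end{equation}

Let $X$ be uniform. Partition $\mathcal X$ into $J$ equal cubes and label them as in Lemma~\ref{lem:search}, with marked set $\cS$. Call $\cS$ \emph{typical} if $3R/4\le|\cS|\le5R/4$. By Chebyshev's inequality, this has probability at least $1-16/R\ge6/7$.

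In each cell, the fitting rule predicts the label of the first labeled point of that cell, or class $1$ if there is none. It puts all its mass on classes $1$ and $2$, the larger part on the predicted class, with $AL$ as in (\ref{eq:model}). This rule does not depend on $\cS$, and A1 to A5 hold.

We verify A6$_\infty$ for typical $\cS$. If every cell has a labeled point, the error is zero. Otherwise, the center of a cell without one shows that
\begin{equation}
\label{eq:empty}
U_\infty\ge(K_0/2)J^{-a}.
\end{equation}
Errors occur only in marked cells, so in this case
$$\err\le|\cS|/J\le(5\eta/4)\max(J^{-\beta},\nu)\le K'U_\infty^\tau+\nu .$$

\medskip\noindent\emph{The reduction.} Define an estimate $\hat\cS$ at the end of the given procedure. If every cell has a labeled point, let $\hat\cS$ be the set of cells with label $2$, which equals $\cS$. Otherwise, let $\hat\cS$ be the set of cells in which $\hat c=2$ on more than half of the volume.

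Form a new procedure. It draws the pool points itself, buys the $n$ initial labels, and runs the given procedure. If $|\hat\cS|\le2R$, it then asks ``Class'' at the center of each cell of $\hat\cS$. By (\ref{eq:budget}), Lemma~\ref{lem:search} applies to it. If $\cS$ is typical and $|\hat\cS\triangle\cS|\le R/4$, then $|\hat\cS|\le3R/2$ and $|\hat\cS\cap\cS|\ge R/2$, so the new procedure succeeds. Hence
$$\Pr(\cS\text{ is typical},\;|\hat\cS\triangle\cS|>R/4)\ge6/7-1/7=5/7 .$$
So there is a fixed typical $\cS$ for which $|\hat\cS\triangle\cS|>R/4$ with probability at least $5/7$. On this event some cell has no labeled point, and (\ref{eq:empty}) holds. Moreover, $\hat c$ is wrong on at least half of each cell in $\hat\cS\triangle\cS$. Its error is therefore at least $R/(8J)=(\eta/8)\max(J^{-\beta},\nu)$. Since $J\le2^d\Lambda M$, both bounds follow.\qed

\end{document}
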